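# Pair Coverage in Biased Sampling Models, and the Exact Minimax Risk of Enriched Stratified Sampling

Claude

*Autonomous unpublished manuscript*

The large sample theory of Vardi's biased sampling model concerns one distribution $G$ at a time. We ask what a fixed, finite set of biased observations guarantees for all $G$ at once.

Suppose that the observations come from arbitrary overlapping strata, and that at least one comes from the whole space. Let $m$ be the least number of observations whose strata contain a given pair of points. We show that, for estimating probabilities in the worst case, the design is worth exactly $m$ unbiased observations. The minimax mean squared error for the hardest set is $1/\{4(1+\sqrt m)^2\}$, and an unbiased estimator of $G$ obeys Hoeffding's inequality with sample size $m$. Without the observation from the whole space, the risk formula holds up to a factor $1+O(m^{-1}\log m)$, uniformly over stratified designs.

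The upper bounds extend to general weight functions, for which we also obtain a necessary and sufficient condition for uniformly consistent estimation. The nonparametric maximum likelihood estimator satisfies no nontrivial risk bound in terms of $m$ alone.

*AMS Subject Classifications:* Primary 62G05, 62C20. Secondary 60E15, 62G30.

*Key Words and Phrases:* Biased sampling, overlapping strata, minimax risk, entropy inequalities.

## 1. Introduction: biased sampling designs and their pair coverage.

Let $(\mathbf X,\mathbf B)$ be a standard Borel space with at least two points. A *design* is a list $w_1,\dots,w_n$ of known measurable functions from $\mathbf X$ to $[0,\infty)$, none identically zero. We observe independent $X_1,\dots,X_n$ with distributions
$$F_i(A)=G(1_Aw_i)/W_i,\qquad W_i\equiv G(w_i)\equiv\int w_i\,dG. \tag{1.1}$$
The unknown $G$ ranges over the set $\mathcal G$ of all distributions with $0<W_i<\infty$ for every $i$. Repeating $s$ functions $n_1,\dots,n_s$ times gives the $s$-sample model of Vardi (1985). The design is *stratified* if each $w_i$ is the indicator of a set $D_i$; these sets may overlap in any way. Adapting a term of Cosslett (1981), we call it *enriched* if $w_1\equiv1$. One unbiased observation is enough for this.

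Gill and Wellner (1986) and Gill, Vardi and Wellner (1988) proved consistency, asymptotic normality and efficiency of Vardi's nonparametric maximum likelihood estimator $\mathbb G_n$. Their main hypothesis is connectedness of the graph $M^*$ which joins $i$ and $j$ when $G(w_iw_j)>0$, a condition involving the unknown $G$. In their example 5.5, Gill and Wellner found that observations from disjoint strata add nothing to an unbiased sample for estimating the stratum probabilities. This prompts our question: *how many unbiased observations is a design guaranteed to be worth, whatever $G$ may be?*

To make the question precise, define the minimax risks
$$R(h)\equiv\inf_T\sup_{G\in\mathcal G}E(T-G(h))^2,\qquad R(A)\equiv R(1_A),\qquad R\equiv\sup_{A\in\mathbf B}R(A). \tag{1.2}$$
For $n$ unbiased observations, $R=1/\{4(1+\sqrt n)^2\}$ by Hodges and Lehmann (1950).

The answer depends on pairs of points. Rescale every bounded $w_i$ to have supremum 1. Put $v_i\equiv w_i$ if $w_i$ is bounded, and $v_i\equiv0$ otherwise. The *pair coverage* is
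$$c(x,y)\equiv\sum_{i=1}^n v_i(x)\wedge v_i(y). \tag{1.3}$$
In a stratified design it counts the $i$ for which $D_i$ contains both $x$ and $y$. For nonconstant $h$, set
$$m\equiv\inf_{x\ne y}c(x,y),\qquad m(h)\equiv\inf\{c(x,y):h(x)\ne h(y)\},\qquad m(A)\equiv m(1_A). \tag{1.4}$$
Thus $m(h)\ge m$, and $c\ge m$ everywhere.

For an enriched design we use the estimator
$$\widehat G\equiv\frac{\sum_\sigma\delta_{X_{\sigma(1)}}\prod_iw_i(X_{\sigma(i)})}{\sum_\sigma\prod_iw_i(X_{\sigma(i)})}, \tag{1.5}$$
where $\sigma$ runs over the permutations of $\{1,\dots,n\}$. On the null set where the denominator vanishes, take $\widehat G$ to be the pooled empirical measure $\mathbb F_n$. The estimator is the conditional distribution of $X_1$ given $\mathbb F_n$. Its weights are those of Tibshirani, Barber, Candès and Ramdas (2019) for weighted exchangeable data. They are ratios of permanents, and we do not address their computation.

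Section 2 compares $\widehat G$ with the empirical measure of an unbiased sample. Section 3 gives lower bounds and evaluates $R(A)$ exactly for every enriched stratified design. Section 4 treats designs with no unbiased observation. Section 5 contains examples, including one in which $\mathbb G_n$ fails badly.

Finite sample bounds for Vardi's estimator were obtained by Clémençon and Laforgue (2022), including one of Dvoretzky–Kiefer–Wolfowitz type, and by Micaletto (2026) for the ratios $W_i/W_j$. They depend on $s$ and on the overlap of the samples under the unknown $G$.

The work closest to ours is that of Kleinberg, Saberi, Tan and Velegkas (2026) on stratified sampling from a finite set. They relate learnability to the graph joining two points when some stratum contains both, and they observe that a pair never sampled together defeats every estimator. The qualitative role of pairs in that setting is thus due to them, and our lower bounds refine the same two-point argument. We know of no earlier exact minimax risk for general overlapping strata, and no earlier sharp bounds free of $G$, of $s$ and of the size of $\mathbf X$.

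## 2. Comparison of $\widehat G$ with an unbiased sample.

Write $\Delta h(x,y)\equiv h(x)-h(y)$ and
$$V_c(h)\equiv\frac12\iint\frac{(\Delta h)^2}{c}\,dG\,dG. \tag{2.1}$$
When $c\equiv n$, this is the variance of an ordinary sample mean. In general it gives each pair of points its own sample size.

**THEOREM 2.1. (COMPARISON).** *Suppose that the design is enriched. Let $G\in\mathcal G$, and let $h$ be bounded and nonconstant. Then $E\widehat G(h)=G(h)$,*
$$\operatorname{Var}\widehat G(h)\le V_c(h)\le\operatorname{Var}_G(h)/m(h), \tag{2.2}$$
*and*
$$E\exp\{\kappa\widehat G(h)\}\le G(e^h)^\kappa\qquad\text{for }0<\kappa\le m(h). \tag{2.3}$$

For integer $\kappa$, the empirical measure of $\kappa$ unbiased observations gives equality in (2.3). Since $m(\theta h)=m(h)$ for $\theta\ne0$, every Chernoff bound for such a sample holds for $\widehat G(h)$ as well.

**COROLLARY 2.1.** *Suppose that the design is enriched and $G\in\mathcal G$. For nonconstant $h$ with $0\le h\le1$, and $t>0$,*
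$$P(|\widehat G(h)-G(h)|\ge t)\le2e^{-2m(h)t^2}. \tag{2.4}$$
*If $\mathbf X=\mathbb R$, then for a universal constant $C$ and all $\lambda\ge1$,*
$$P\Big(\sqrt m\,\sup_x|\widehat G(-\infty,x]-G(-\infty,x]|>\lambda\Big)\le C\lambda^8e^{-2\lambda^2}. \tag{2.5}$$

The exponent in (2.5) is the one in Massart's (1990) inequality for unbiased samples. We do not know whether the factor $\lambda^8$ can be removed.

The proof uses three lemmas. A function of the data is called *symmetric* if it is invariant under all permutations of its $n$ arguments.

**LEMMA 2.1.** *For bounded symmetric $f$, $E[f\,\widehat G(h)]=E[f\,h(X_1)]$.*

**PROOF.** The data have density $\prod_iw_i(x_i)/W_i$ with respect to $G^n$. After averaging over permutations of the variables of integration, both sides equal
$$\frac1{n!\prod_iW_i}\int f\sum_\sigma h(x_{\sigma(1)})\prod_iw_i(x_{\sigma(i)})\,dG^n.\qquad\square$$

For a finite measure $\mu$ define
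$$\operatorname{Var}_\mu(u)\equiv\inf_a\mu((u-a)^2),\qquad\operatorname{Ent}_\mu(u)\equiv\inf_{a>0}\mu\big(u\log(u/a)-u+a\big).$$
All functions are bounded, and arguments of $\operatorname{Ent}$ are also positive and bounded away from zero. When $\mu\neq0$, both infima are attained at $a=\mu(u)/\mu(1)$. Let $J$ denote either functional. It is convex in $u$, and homogeneous and superadditive in $\mu$.

**LEMMA 2.2.** *Suppose that the design is enriched, and let $P$ be the law of the data. If $f$ is symmetric and $u(x)\equiv Ef(x,X_2,\dots,X_n)$, then*
$$J_P(f)\ge\sum_{i=1}^nJ_{v_iG}(u). \tag{2.6}$$

**PROOF.** Let $P'$ be the law of $(X_2,\dots,X_n)$. For $i\ge2$, obtain $q_i(x,y)$ from $f$ by setting $X_1=x$, $X_i=y$ and integrating out the other variables. Then
$$J_P(f)=J_G(u)+\int J_{P'}(f(x,\cdot))\,dG(x)\ge J_G(u)+\sum_{i\ge2}\int J_{F_i}(q_i(x,\cdot))\,dG(x). \tag{a}$$
The equality is the chain rule. The inequality holds because $P'$ is a product measure: it is Bessel's inequality for $\operatorname{Var}$, and superadditivity of relative entropy for $\operatorname{Ent}$.

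Symmetry of $f$ gives $q_i(x,y)=q_i(y,x)$. Hence
$$\int q_i(x,y)\,dF_i(x)=\int q_i(y,x)\,dF_i(x)=u(y). \tag{b}$$
If $w_i$ is bounded, then $G\ge v_iG=W_iF_i$. By convexity and (b),
$$\int J_{F_i}(q_i(x,\cdot))\,dG(x)\ge W_i\int J_{F_i}(q_i(x,\cdot))\,dF_i(x)\ge W_iJ_{F_i}(u)=J_{v_iG}(u).$$
If $w_i$ is unbounded, its term in (2.6) is zero. $\square$

**LEMMA 2.3.** *Let $\bar u$ be the conditional expectation of $u$ given $h$ under $G$. Then*
$$\sum_i\operatorname{Var}_{v_iG}(u)\ge\frac12\iint c\,(\Delta u)^2\,dG\,dG,\qquad\sum_i\operatorname{Ent}_{v_iG}(u)\ge m(h)\operatorname{Ent}_G(\bar u). \tag{2.7}$$

**PROOF.** Put $D_{ir}\equiv\{v_i>r\}$. Then $v_i=\int_0^11_{D_{ir}}\,dr$, so
$$J_{v_iG}(u)\ge\int_0^1J_{1_{D_{ir}}G}(u)\,dr,\qquad\sum_i\int_0^11_{D_{ir}}(x)1_{D_{ir}}(y)\,dr=c(x,y). \tag{a}$$
If $G(D)>0$, then $\operatorname{Var}_{1_DG}(u)=\{2G(D)\}^{-1}\iint_{D^2}(\Delta u)^2\,dG\,dG$. Since $G(D)\le1$, the first inequality follows from (a).

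For the second we use the standard identity
$$u\log(u/a)-u+a=\int_0^\infty t\Big\{\frac1{u+t}-\frac1{a+t}+\frac{u-a}{(a+t)^2}\Big\}dt.$$
Both sides vanish, together with their first derivatives, at $u=a$, and both have second derivative $1/u$. Integrate against $\mu$ with $a=\mu(u)/\mu(1)$. This gives
$$\operatorname{Ent}_\mu(u)=\int_0^\infty\frac{t}{2\mu(u+t)}\iint\psi_t^u\,d\mu\,d\mu\,dt, \tag{b}$$
where
$$\psi_t^u(x,y)\equiv\frac{u(x)+t}{u(y)+t}+\frac{u(y)+t}{u(x)+t}-2\ge0.$$
For $\mu=1_DG$ we have $\mu(u+t)\le G(u+t)$. By (a) and (b), therefore,
$$\sum_i\operatorname{Ent}_{v_iG}(u)\ge m(h)\int_0^\infty\frac t{2G(u+t)}\iint1_{[h(x)\ne h(y)]}\,\psi_t^u\,dG\,dG\,dt. \tag{c}$$

Under $G\times G$, the points $x$ and $y$ are conditionally independent given $(h(x),h(y))$. By Jensen's inequality, the conditional expectation of $\psi_t^u$ is thus at least $\psi_t^{\bar u}$. Also $\psi_t^{\bar u}=0$ where $h(x)=h(y)$, and $G(u)=G(\bar u)$. So (b), applied to $\bar u$ and $G$, bounds the right side of (c) below by $m(h)\operatorname{Ent}_G(\bar u)$. $\square$

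**REMARK 2.1.** For stratified designs, and with $m$ in place of $m(h)$, the entropy inequality in (2.7) also follows from theorem 2 of Caputo and Salez (2024) applied to the discrete metric. Their inequality for random permutations has the same pair constant. The passage from entropy to exponential moments below is the usual duality, which they also discuss.

**REMARK 2.2.** The information operator $\tilde U$ in (3.7) of Gill and Wellner (1986) has quadratic form $n^{-1}\sum_i\operatorname{Var}_{F_i}(u)$. Lemma 2.2 recovers the $i$th term of this sum at every sample size, at the price of a factor $G(v_i)$. In the least favorable cases of section 3, this factor tends to one for every informative observation. This is why the results there are exact.

**PROOF OF THEOREM 2.1.** Lemma 2.1 with $f=1$ gives unbiasedness. Next take $f=\widehat G(h)-G(h)$, so that $G(u)=0$. By lemma 2.1, the Cauchy–Schwarz inequality, and lemmas 2.2 and 2.3,
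$$Ef^2=G(uh)=\frac12\iint\Delta u\,\Delta h\,dG\,dG\le\Big\{\frac12\iint c(\Delta u)^2dG\,dG\Big\}^{1/2}V_c(h)^{1/2}\le\{Ef^2\,V_c(h)\}^{1/2}.$$
This proves the first inequality in (2.2), and the second follows from (1.4).

Now let $Z\equiv E\exp\{\kappa\widehat G(h)\}$ and $f\equiv\exp\{\kappa\widehat G(h)\}/Z$, so that $G(\bar u)=1$. The same three lemmas give
$$\log Z=\kappa E[f\widehat G(h)]-\operatorname{Ent}_P(f)\le\kappa\{G(\bar uh)-G(\bar u\log\bar u)\}\le\kappa\log G(e^h).$$
The last step is Jensen's inequality under $\bar uG$. $\square$

**PROOF OF COROLLARY 2.1.** Hoeffding's lemma and (2.3) give (2.4).

Put $\nu\equiv m(\widehat G-G)$. For $0\le g\le1$ and real $\theta$, (2.3) gives $\log Ee^{\theta\nu(g)}\le mG(g)(e^\theta-1-\theta)$. Hence Bernstein's bound holds:
$$P\big(|\nu(g)|>\sqrt{2mG(g)z}+z\big)\le2e^{-z}. \tag{a}$$

For $0<p<1$, let $x_p$ be the smallest $p$th quantile of $G$. Define $h_p\equiv1_{(-\infty,x_p)}+\theta_p1_{\{x_p\}}$, with $\theta_p\in[0,1]$ chosen so that $G(h_p)=p$. Let $h_0\equiv0$ and $h_1\equiv1$. These functions increase with $p$.

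We may assume $\lambda\le\sqrt m$. Let $L$ and $\ell$ be the least integers with $2^L\ge m$ and $2^\ell\ge\lambda^8\wedge m$, and let $\Gamma_j\equiv\max_k|\nu(h_{k2^{-j}})|$. Every $1_{(-\infty,x]}$ lies between two consecutive functions of level $L$, so
$$\sup_x|\nu(-\infty,x]|\le\Gamma_L+1.$$

For each $\ell<j\le L$, apply (a) with $z_j=2\lambda^2+2j$ to the $2^j$ increments of level $j$. Outside an event of probability at most $C_1e^{-2\lambda^2}$,
$$\Gamma_L+1\le\Gamma_\ell+1+\sum_{j=\ell+1}^L\big(\sqrt{2m2^{-j}z_j}+z_j\big)\le\Gamma_\ell+C_2\sqrt m/\lambda.$$
Indeed, the sum is empty unless $\lambda^8<m$. In that case it is $O(\sqrt m\,\lambda2^{-\ell/4}+m^{1/4}\log^2(2m))$, which is $O(\sqrt m/\lambda)$.

Finally, apply (2.4) to the at most $2\lambda^8+1$ functions of level $\ell$, and use $(\lambda-C_2/\lambda)_+^2\ge\lambda^2-2C_2$. $\square$

## 3. Lower bounds and the exact minimax risk.

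For bounded $h$ let
$$\rho(h)\equiv\sup_{x,y}\frac{(h(x)-h(y))^2}{4(1+\sqrt{c(x,y)})^2}.$$

**THEOREM 3.1. (EXACT MINIMAX RISK).** *In every stratified design, $R(h)\ge\rho(h)$. If the design is also enriched, then $R(h)\le8\rho(h)$, and for every nonempty proper subset $A\in\mathbf B$,*
$$R(A)=\frac1{4(1+\sqrt{m(A)})^2}. \tag{3.1}$$
*In that case $R=1/\{4(1+\sqrt m)^2\}$, and a minimax estimator of $G(A)$ is*
$$T\equiv\frac{\sqrt{m(A)}\,\widehat G(A)+1/2}{\sqrt{m(A)}+1}. \tag{3.2}$$

**PROOF.** It suffices to consider bounded estimators. Fix $G_0\in\mathcal G$ and points $x,y$ with $h(x)\ne h(y)$. For $0<p<1$ consider
$$(1-\epsilon)\{p\delta_x+(1-p)\delta_y\}+\epsilon G_0\in\mathcal G.$$
As $\epsilon\to0$, each $F_i$ converges in total variation. The limit is $p\delta_x+(1-p)\delta_y$ if $D_i$ contains both points. Otherwise it is $\delta_x$, $\delta_y$ or $G_0(\cdot\mid D_i)$, none of which depends on $p$.

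The limit experiment therefore consists of $k=c(x,y)$ Bernoulli trials and independent noise, and the estimand tends to $h(y)+p\,\Delta h(x,y)$. The minimax mean squared error for $p\in(0,1)$ from $k$ trials is $1/\{4(1+\sqrt k)^2\}$, with or without randomization (Hodges and Lehmann (1950); the case $k=0$ is trivial). Hence $R(h)\ge\rho(h)$.

In an enriched design $c\ge1$, so (2.2) gives $R(h)\le\sup(\Delta h)^2/(2c)\le8\rho(h)$. With $p=G(A)$, it also gives
$$E(T-p)^2\le\frac{p(1-p)+(1/2-p)^2}{(1+\sqrt{m(A)})^2}=\frac1{4(1+\sqrt{m(A)})^2}=\rho(1_A).$$
Finally, $m=\min_Am(A)$. $\square$

For general weights we do not claim that $m$ gives the sharp constant. Its positivity, however, is always necessary.

**PROPOSITION 3.1.** *In any design with $m=0$, we have $R=1/4$, the risk of the constant estimator $1/2$.*

**PROOF.** Choose $x_k\ne y_k$ with $c(x_k,y_k)\to0$ and such that every $v_i(y_k)$ converges. Let $I$ be the set of $i$ for which the limit is zero. Choose $\eta_k\in(0,1)$ with $\eta_k\to0$ and $v_i(y_k)/\eta_k\to0$ for $i\in I$.

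Pick points $z_{ik}$ with $w_i(z_{ik})\ge1/2$ if $w_i$ is bounded, and $w_i(z_{ik})>kw_i(y_k)/\eta_k$ if it is not. For $0<p<1$ set
$$Q_k\equiv(1-\eta_k)\delta_{x_k}+\frac{\eta_k}n\sum_i\delta_{z_{ik}},\qquad G_{k,p}\equiv pQ_k+(1-p)\delta_{y_k}\in\mathcal G.$$

For $i\in I$, the ratio $w_i(y_k)/Q_k(w_i)$ tends to $0$. For $i\notin I$ it tends to $\infty$, because then $w_i\le1$ and $w_i(x_k)\to0$. So for fixed $p,p'$, the total variation distance between the laws of the data under $G_{k,p}$ and $G_{k,p'}$ tends to zero. Since $G_{k,p}\{x_k\}\to p$, we obtain $R\ge(p-p')^2/4$. Let $p\to1$ and $p'\to0$. $\square$

**REMARK 3.1.** If some $G_0\in\mathcal G$ makes $M^*$ connected, then restricting $\mathcal G$ to distributions with connected $M^*$ changes none of these risks. Indeed, $(1-\epsilon)G+\epsilon G_0$ has a connected graph, and the law of the data converges in total variation as $\epsilon\to0$.

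## 4. Designs with no unbiased observation.

We now spend a small fraction of the data on producing one nearly unbiased observation. Write $\|\cdot\|_{\mathcal H}$ for the supremum norm over a class $\mathcal H$, and $\mathbb P_k$ for the empirical measure of $k$ independent observations from $G$. No effort is made to optimize constants.

**THEOREM 4.1. (GENERAL DESIGNS).** *For every design with $m\ge2000$ there is a randomized estimator $\widetilde G$ with the following properties. For all $G\in\mathcal G$ and $0\le h\le1$,*
$$|E\widetilde G(h)-G(h)|\le\frac3{m^3},\qquad E(\widetilde G(h)-G(h))^2\le\Big(1+\frac{256\log m}m\Big)V_c(h)+\frac3{m^3}. \tag{4.1}$$
*For all $G\in\mathcal G$ and every countable class $\mathcal H$ of such functions,*
$$E\|\widetilde G-G\|_{\mathcal H}\le26\,E\|\mathbb P_{\lfloor m\rfloor}-G\|_{\mathcal H}+2/\sqrt m. \tag{4.2}$$

**COROLLARY 4.1.** *Every stratified design with $m\ge2000$ satisfies*
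$$1\le4(1+\sqrt m)^2R\le1+257\,m^{-1}\log m. \tag{4.3}$$
*The upper bound holds for general weights as well.*

**COROLLARY 4.2.** *In the $s$-sample model with fixed weights $w_1,\dots,w_s$, consider the condition*
$$\inf_{x,y}\ \max_{1\le i\le s}\ v_i(x)\wedge v_i(y)>0. \tag{4.4}$$
*If it fails, then $R=1/4$ for all sample sizes. If it holds, then $R=O(1/\min_in_i)$, and $\sup_GE\|\widetilde G-G\|_{\mathcal C}=O((\min_in_i)^{-1/2})$ for every countable Vapnik–Chervonenkis class $\mathcal C$ of sets.*

Thus (4.4) is to uniform consistency what connectedness of $M^*$ is to consistency at a single $G$.

To construct $\widetilde G$, discard the observations with unbounded weights. This leaves $c$ unchanged, and now $w_i=v_i$ and $W_i\le1$. Define the symmetric functions
$$k_i(x,y)\equiv\frac m2\,\frac{w_i(x)\wedge w_i(y)}{c(x,y)},\qquad\text{so that}\quad\sum_ik_i=\frac m2,\quad k_i(x,y)\le\frac{w_i(y)}2. \tag{4.5}$$
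Let $\delta\equiv32m^{-1}\log m$, which is at most $1/8$. Give the indices independent uniform times $\tau_i\in(0,1)$, and set $S\equiv\{i:\tau_i\le4\delta\}$.

Run a walk $Y_t$, $0\le t\le2\delta$, from any fixed point. At time $\tau_i$ the walk, if at $x$, *moves* to $X_i$ with probability $k_i(x,X_i)/w_i(X_i)$. Put $Y\equiv Y_{2\delta}$. The estimator $\widetilde G$ is (1.5) computed from $Y$, treated as unbiased, and from the $X_i$ with $i\notin S$.

Walks driven by conditional samples appear in Negahban, Oh and Shah (2017), and Fotakis, Kalavasis and Tzamos (2022) use them to sample exactly from a finite distribution. Here each observation can be used only once, and we need a bound depending on $m$ alone.

**PROPOSITION 4.1.** *With $\mathcal L(Y\mid S)$ denoting the conditional law of $Y$,*
$$E\,d_{TV}(\mathcal L(Y\mid S),G)\le3m^{-3}.$$

**PROOF.** Put $\eta\equiv e^{-\delta m/4}=m^{-8}$. Let $f$ be any function, allowed to depend on $S$, with $|f|\le1$ and $G(f)=0$. It suffices to show that $|Ef(Y)|\le3m^{-3}$.

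*Step 1: a marked move occurs early.* For the analysis only, mark each index $i$ with probability $W_i$, independently of everything else. From $x$, index $i$ then makes a marked move into $dy$ with probability $k_i(x,y)G(dy)$. Put $r_i(x)\equiv G(k_i(x,\cdot))$, so that $r_i\le W_i/2$ and $\sum_ir_i=m/2$.

Let $\zeta$ be the time of the first marked move, and $p(t)\equiv P(\zeta>t)$. A superscript $-i$ refers to the walk with index $i$ deleted. Conditioning on $\tau_i=t$ gives, for almost every $t\le\delta$,
$$-p'(t)=\sum_iE\big[1_{[\zeta^{-i}>t]}\,r_i(Y_t^{-i})\big].$$
Let $H_t$ be the set of indices that have made a move by time $t$, and $\Sigma_t\equiv\sum_{i\in H_t}W_i$. On $[i\notin H_t]$, deleting $i$ changes nothing up to time $t$. Hence
$$-p'(t)\ge E\Big[1_{[\zeta>t]}\sum_{i\notin H_t}r_i(Y_t)\Big]\ge\frac m4P(\zeta>t,\ \Sigma_t\le m/2).$$
The marks do not affect the walk, so $P(\zeta>t\mid H_t)=\prod_{i\in H_t}(1-W_i)\le e^{-\Sigma_t}$. Thus $-p'\ge(m/4)(p-e^{-m/2})$, and
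$$p(\delta)\le\eta+e^{-m/2}\le2\eta. \tag{a}$$

*Step 2: contraction in $L_2(G)$.* Given the times, index $i$ acts by the kernel
$$P_ig(x)=g(x)+W_i^{-1}\int k_i(x,y)(g(y)-g(x))\,dG(y).$$
This kernel is reversible for $G$ and holds with probability at least $1/2$. So $0\le P_i\le I$ on $L_2(G)$, and
$$\|g\|_2^2-\|P_ig\|_2^2\ge\langle g,(I-P_i)g\rangle\ge\frac12\iint k_i(\Delta g)^2\,dG\,dG. \tag{b}$$

Let $f_t\equiv P_{i_1}\cdots P_{i_l}f$, where $i_1,\dots,i_l$ are the indices with times in $(t,2\delta]$, in increasing order of time. Then $|f_t|\le1$ and $G(f_t)=0$. Let $B_i\equiv[2\delta<\tau_i\le4\delta]$. We use the following fact twice:

> (∗) For $t<2\delta$, the pair formed by $f_t$ and the history of the walk before $t$ has the same law given $\tau_i=t$ as given $B_i$.

It holds because in both cases $i\in S$, index $i$ is unused before $t$, and $P_i$ does not occur in $f_t$.

Let $d(t)\equiv E\|f_t\|_2^2$ and $\hat k\equiv(2\delta)^{-1}\sum_i1_{B_i}k_i$. Summing the jumps of $\|f_t\|_2^2$, and then using (b) and (∗), we get for almost every $t<2\delta$
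$$d'(t)=\sum_iE\big[\|f_t\|_2^2-\|P_if_t\|_2^2\ \big|\ \tau_i=t\big]\ge\frac12E\iint\hat k\,(\Delta f_t)^2\,dG\,dG.$$
For fixed $(x,y)$, the variable $4\delta\hat k$ is a sum of independent terms in $[0,1]$ and has mean $2\delta m$. Chernoff's bound gives $P(\hat k<m/4)\le\eta$. Since $(\Delta f_t)^2\le4$, it follows that $d'\ge(m/4)(d-2\eta)$. Now $d$ is nondecreasing and $d(2\delta)\le1$, so
$$d(t)\le d(\delta)\le3\eta\qquad\text{for }t\le\delta. \tag{c}$$

*Step 3: decomposition at the first marked move.* We have
$$E[f(Y);\zeta\le\delta]=\sum_i\int_0^\delta E\Big[1_{[\zeta\ge t]}\int k_i(Y_{t-},y)f_t(y)\,dG(y)\ \Big|\ \tau_i=t\Big]dt.$$
By (∗), (4.5) and (c), its absolute value is at most
$$\frac1{2\delta}\cdot\frac m2\int_0^\delta E\,G(|f_t|)\,dt\le\frac m4\sqrt{3\eta}.$$
Together with (a), this gives $|Ef(Y)|\le2\eta+(m/4)\sqrt{3\eta}\le3m^{-3}$. $\square$

**PROOF OF THEOREM 4.1.** Given $S$, the point $Y$ is independent of $(X_i)_{i\notin S}$. By proposition 4.1 we may therefore take $Y$ to have law $G$ and to be independent of $S$ and of the data. This changes the expectation of any $[0,1]$-valued function of $\widetilde G$ by at most $3m^{-3}$.

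After this change, the design given $S$ is enriched, so $\widetilde G$ is unbiased. The coverage at $(x,y)$ is $1+Z$, where $Z=\sum_{i\notin S}a_i$ and $a_i=w_i(x)\wedge w_i(y)\le1$. Let $Z_{-i}$ be $Z$ without its $i$th term. Summing over the $i$ with $a_i>0$,
$$1\ge\sum_iE\Big[\frac{a_i}Z;\,i\notin S\Big]=(1-4\delta)\sum_iE\frac{a_i}{a_i+Z_{-i}}\ge(1-4\delta)\,c(x,y)\,E\frac1{1+Z}.$$
Now (2.2) and $(1-4\delta)^{-1}\le1+8\delta$ prove (4.1).

For (4.2), define
$$\beta_i\equiv1_{[i\notin S]}\frac{W_ik_i(Y,X_i)}{(1-4\delta)w_i(X_i)}\in[0,1],\qquad Q\equiv\delta_Y+\frac2m\sum_i\beta_i(\delta_{X_i}-\delta_Y).$$
Condition on $S$ and on the unordered sample formed by $Y$ and the retained $X_i$. Each summand in $Q$ has conditional mean zero, because $k_i\,\Delta h$ is antisymmetric. By lemma 2.1, the conditional mean of $Q$ is therefore $\widetilde G$. So it suffices to bound the expected norm of
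$$Q-G=\frac2m\sum_i\beta_i(\delta_{X_i}-G)+\Big(1-\frac2m\sum_i\beta_i\Big)(\delta_Y-G). \tag{a}$$
Given $Y$, the pairs $(\beta_i,X_i)$ are independent and $\sum_iE[\beta_i\delta_{X_i}\mid Y]=(m/2)G$. In particular $\sum_i\beta_i$ has mean $m/2$ and variance at most $m/2$. The second term of (a) thus has expected norm at most $\sqrt{2/m}$.

For the first term, continue to condition on $Y$. By Jensen's inequality we may replace each $\beta_i$ by a Bernoulli variable $b_i$ with that success probability. The sum is centered, so inserting random signs $\varepsilon_i$ costs a factor 2.

Next replace each $\varepsilon_ib_i(\delta_{X_i}-G)$ by the sum of a Poisson(1) number of independent copies. This device of Le Cam costs a factor $e/(e-1)$, as is seen by conditioning on the first copies and using Jensen's inequality. The resulting sum has the law of $\sum_{j\le N}\varepsilon_j(\delta_{\xi_j}-G)$, where $N$ is Poisson with mean $m/2$ and the $\xi_j$ are independent with law $G$. Removing the signs costs another factor 2.

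The sequence $a(k)\equiv kE\|\mathbb P_k-G\|_{\mathcal H}$, with $a(0)=0$, is nondecreasing and subadditive. Hence
$$Ea(N)\le(1+EN/\lfloor m\rfloor)\,a(\lfloor m\rfloor)\le2a(\lfloor m\rfloor).$$
The constants multiply to $16e/(e-1)<26$, and $\sqrt{2/m}+3m^{-3}\le2/\sqrt m$. $\square$

**PROOF OF COROLLARIES 4.1 AND 4.2.** The lower bound in (4.3) follows from theorem 3.1. For the upper bound, use (3.2) with $m$ and $\widetilde G$ in place of $m(A)$ and $\widehat G$. By (4.1), its risk is at most
$$(1+\sqrt m)^{-2}\{1/4+64m^{-1}\log m+6m^{-2}\}.$$
Averaging out the randomization can only lower the risk.

If (4.4) fails, then $m=0$ and proposition 3.1 applies. Otherwise $m$ is at least a fixed positive multiple of $\min_in_i$. Apply (4.3) and (4.2), together with the bound $\sup_GE\|\mathbb P_k-G\|_{\mathcal C}=O(k^{-1/2})$ for Vapnik–Chervonenkis classes; see van der Vaart and Wellner (1996), sections 2.6 and 2.14. $\square$

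We do not know whether the lower bound in (4.3) is always attained when the design is not enriched.

## 5. Examples and applications.

**EXAMPLE 5.1.** (Disjoint strata). Take $n_0\ge1$ unbiased observations, and any number of observations from the cells of a partition of $\mathbf X$ with at least two cells. This is example 5.5 of Gill and Wellner (1986). Every nonempty proper set $A$ separates some two points in different cells, so $m(A)=n_0$. By (3.1), the stratified observations do not lower the minimax risk of any probability, at any sample size.

**EXAMPLE 5.2.** (Choice-based sampling and block designs). Divide $\mathbf X$ into $K$ nonempty categories. Take $n_0\ge1$ unbiased observations and $b$ further ones, each from a union of $k\ge2$ categories. Counting pairs of categories gives
$$m\le n_0+\frac{b\,k(k-1)}{K(K-1)},$$
with equality exactly when the $b$ strata form a balanced incomplete block design. By theorem 3.1, whenever such block designs exist, they are precisely the choices of strata that minimize $R$. With three categories, for instance, one observation from each of the three pairs lowers $R$ by exactly as much as one more unbiased observation.

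Taking $n_0=0$, $k=2$ and one-point categories gives the Bradley–Terry model. If each pair is compared $m$ times, (4.3) shows that $4mR\to1$ as $m\to\infty$, uniformly in $K$.

**EXAMPLE 5.3.** (Length bias). Let $\mathbf X=[a,b]$ with $0<a<b$, and take $n_1\ge1$ unbiased and $n_2$ length biased observations. Then $c(x,y)=n_1+n_2(x\wedge y)/b$, so theorem 2.1 applies with $m=n_1+n_2a/b$. On $(0,\infty)$, by contrast, length biased observations alone give $m=0$, and hence $R=1/4$.

**EXAMPLE 5.4.** (Failure of maximum likelihood). Fix an integer $m\ge1$ and $0<\epsilon<1$. For large $K$, let $\mathbf X=\{a,b,1,\dots,K\}$ and $A=\{1,\dots,K\}$. Let $G$ give mass $\epsilon/K$ to each point other than $b$, so that $G(A)=\epsilon$. Take $m$ unbiased observations, $K^2$ observations from $\{a,b\}$, and one from each set $\{a,j\}$. The least pair coverage is $m$, and (2.2) gives $\operatorname{Var}\widehat G(A)\le\epsilon(1-\epsilon)/m$.

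Let $U$ count the $a$'s in the sample from $\{a,b\}$. Let $N$ count the $j$ for which the observation from $\{a,j\}$ equals $j$. As $K\to\infty$, we have $U/K\to_p\epsilon/(1-\epsilon)$ and $N/K\to_p1/2$.

Suppose that $U>m$, $N>m$, and some unbiased observation falls in $\{a,b\}$. The probability of this tends to $1-\epsilon^m$. Vardi's directed graph is then strongly connected, so $\mathbb G_n$ exists and is unique; see theorem 1.1 of Gill and Wellner (1986). Its masses $g_x$ satisfy the likelihood equations
$$n\mathbb F_n\{x\}=g_x\sum_iw_i(x)/\mathbb G_n(w_i).$$
The equation at $b$ gives $g_a/(g_a+g_b)\ge(U-m)/K^2$. Among the $N$ points counted above, some $j$ has $g_j\le1/N$. The equation at this $j$ gives $1\le mg_j+g_j/(g_a+g_j)$, and hence $g_a\le m/\{N(N-m)\}$. Therefore
$$1-\mathbb G_n(A)=g_a+g_b\le\frac{mK^2}{(U-m)N(N-m)}=O_p(1/K).$$

Since $\epsilon$ is arbitrary, the mean squared error of $\mathbb G_n(A)$ comes arbitrarily close to 1 among enriched stratified designs with any given $m$. This is an incidental parameter effect in the sense of Neyman and Scott (1948). It involves a growing number of strata, so it does not conflict with the large sample theory for fixed $s$. It shows that $\mathbb G_n$ cannot replace $\widehat G$ in theorems 2.1 and 3.1.
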